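# A Lower Bound Exponential in the Condition Number for Equilibrium Problems over the Fixed-Point Sets of Cutters in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a strongly monotone equilibrium problem over the common fixed-point set $C$ of finitely many cutters in an infinite-dimensional Hilbert space. The task is to find a point $z$ with fixed-point residuals at most $\varepsilon$ and with $f(z,y)\ge-\varepsilon$ for all $y\in C$. We assume that $C$ is bounded and that the diagonal subgradient is Lipschitz continuous, with condition number $1/\rho>1$. No error bound is assumed. For normalized data and fixed $\rho$, the optimal worst-case number of rounds of cutter evaluations is of order $\varepsilon^{-\pi/\arcsin\rho}$, up to a power of $\log(1/\varepsilon)$. It exceeds $4^{1/\rho}$ when $\rho\le1/2$ and $\varepsilon=10^{-5}\rho^4$. The lower bound uses one Lipschitz continuous cutter, and it holds for randomized methods that know $f$ completely. In contrast, polynomially many rounds suffice if the cutters are nonexpansive or the diagonal subgradient is a gradient.

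**Keywords:** cutter; equilibrium problem; fixed point; lower bound; oracle complexity

## 1. Introduction

Let $\mathcal H$ be a separable infinite-dimensional real Hilbert space with closed unit ball $B$. We are concerned with the following approximate equilibrium problem.

**Problem 1.** *Given cutters $T_1,\dots,T_m:\mathcal H\to\mathcal H$ with $C:=\bigcap_{i=1}^m\operatorname{Fix}T_i\neq\emptyset$, a bifunction $f:\mathcal H\times\mathcal H\to\mathbb R$ vanishing on the diagonal, and $\varepsilon\in(0,1)$, find $z\in\mathcal H$ such that*
$$\max_{1\le i\le m}\|z-T_iz\|\le\varepsilon\qquad\text{and}\qquad f(z,y)\ge-\varepsilon\quad\text{for all }y\in C.$$
*Such a point is called an $\varepsilon$-solution.*

The exact problem, with $\varepsilon=0$, was treated for firmly nonexpansive operators by Iiduka and Yamada [1] and for nonexpansive operators by Thuy and Hai [2]. Promsinchai and Nimana [3] passed to cutters. Using the extrapolation of Cegielski and Censor [4], they obtained a subgradient-type method that converges strongly for strongly monotone $f$, under a demi-closedness assumption on the cutters. Their theorem gives no rate, and it is natural to ask what rate this method, or any improvement of it, can guarantee.

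Earlier quantitative work concerns other kinds of constraints. Körnlein [5] obtained rates of metastability for the hybrid steepest descent method with nonexpansive operators. Pischke and Kohlenbach [6] did so for the method of [1], and derived convergence rates under metric regularity. Rates for hierarchical variational inequalities, with the outer level measured by the Minty gap, are given in [7]. Yao et al. [8] proved lower bounds of orders $\varepsilon^{-1}$ and $\varepsilon^{-2}$ for a class of primal methods under convex functional constraints. Exponential lower bounds are known for approximate fixed points of general Lipschitz maps [9]. They do not apply here, because iterating a cutter gives residual $\varepsilon$ within $O(\varepsilon^{-2})$ steps.

In this paper, we show that the passage from nonexpansive operators to cutters has an exponential price. We work under Assumption 1 below, in which $C\subset B$, $f$ is $\rho$-strongly monotone, and its diagonal subgradient is $1$-Lipschitz. Let $\mathcal N_\rho(\varepsilon)$ be the optimal worst-case number of rounds of cutter evaluations for Problem 1. We prove that, for all sufficiently small $\varepsilon$,
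$$c_\rho\Big(\frac1{\varepsilon\log^2(1/\varepsilon)}\Big)^{p}\le\mathcal N_\rho(\varepsilon)\le\Big\lceil\Big(\frac{15}{\sqrt\rho\,\varepsilon}\Big)^{p}\Big\rceil,\qquad p:=\frac{\pi}{\arcsin\rho},\tag{1}$$
where $c_\rho>0$. The exponent $p$ grows like $\pi$ times the condition number. It does not change if the cutters are required to be $(1+\eta)$-Lipschitz for a fixed $\eta>0$. If the Lipschitz condition on the subgradient is replaced by a fixed bound on bounded sets, as in [3], then at least $\exp(c\,\varepsilon^{-1/7})$ rounds are needed. The lower bounds are our main contribution. To our knowledge, they are the first superpolynomial bounds for this problem that hold for all methods.

Several tools come from earlier work. Revealing one direction per evaluation goes back to Nemirovski and Yudin [10], and we handle randomized methods by random rotations and thresholding, as in [11,12]. The upper bound uses outer approximations, as in [13]. Its analysis rests on a version, for decreasing convex sets, of the relaxed quasi-orthogonality of Galerkin approximations due to Feischl [14]; see also [15,16]. Exponentials with a power weight, which we use in Lemma 3, were used by Gantumur [15] for a counterexample in that setting.

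Section 2 fixes the assumptions and the model of computation. Section 3 constructs the hard cutter and proves the lower bounds. Section 4 gives the upper bounds, and Section 5 concludes.

## 2. Preliminaries

We write $P_K$ for the metric projection onto a nonempty closed convex set $K$, and $t_+:=\max\{t,0\}$. For a vector or scalar $v$ and $c>0$, the symbol $[v]_c$ denotes the projection of $v$ onto the closed ball of radius $c$ about $0$. Both $P_K$ and $Id-P_K$ are nonexpansive. For background on cutters, see [17].

**Definition 1.** *An operator $T:\mathcal H\to\mathcal H$ with a fixed point is a cutter if*
$$\langle z-Tz,z-y\rangle\ge\|z-Tz\|^2\qquad(z\in\mathcal H,\ y\in\operatorname{Fix}T).$$
*It satisfies the demi-closedness (DC) principle if $z^n\rightharpoonup z$ and $\|z^n-Tz^n\|\to0$ imply $z\in\operatorname{Fix}T$.*

**Assumption 1.** *For a given $\rho\in(0,1)$:*

*(B1) $f(x,y)+f(y,x)\le-\rho\|x-y\|^2$ for all $x,y\in\mathcal H$.*

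*(B2) Each $f(x,\cdot)$ is convex and lower semicontinuous, and its subdifferential at $x$ is a singleton $\{F(x)\}$. The map $F$ is $1$-Lipschitz and $\|F(0)\|\le1$.*

*(B3) The cutters satisfy the DC principle, and $C\subset B$.*

These conditions imply the hypotheses on $f$ and $T_i$ in [3] (Theorem 1). The constants equal to $1$ are a normalization, obtained by rescaling the space and $f$. Since $\langle F(x),y-x\rangle\le f(x,y)$, the map $F$ is $\rho$-strongly monotone. Moreover, $\|F\|\le2$ on $B$. Throughout, we put
$$\alpha:=\arcsin\rho,\qquad q:=2\alpha/\pi=2/p,\qquad\text{so that}\qquad 2\rho/\pi\le q\le\rho.$$

**Definition 2.** *A method knows $f$, $\rho$ and $\varepsilon$, and works in rounds. In each round it chooses $Q$ points and receives the values of $T_1,\dots,T_m$ at these points. Here $Q$ is an arbitrary finite number fixed by the method. The points are measurable functions of the earlier answers and of a random seed.*

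*The number $\mathcal N_\rho(\varepsilon)$ is the least $n$ such that some method, on every instance satisfying Assumption 1, chooses an $\varepsilon$-solution in one of its first $n$ rounds with probability at least $1/2$.*

Computations involving only $f$ are free in this model, and memory is unlimited. We need two standard facts.

**Lemma 1** ([18] (Chapter III))**.** *Let $K\subset\mathcal H$ be nonempty, bounded, closed and convex, and let $M:\mathcal H\to\mathcal H$ be monotone and continuous. Then there is $x\in K$ with $\langle M(x),y-x\rangle\ge0$ for all $y\in K$. It is unique if $M$ is strongly monotone.*

**Lemma 2.** *Let $\gamma\in(0,1)$.*

*(i) For $|s|\le1$, we have $(1-s)^\gamma=\sum_{h\ge1}c_h(1-s^h)$, where $c_h\ge0$ and $\sum_hc_h=1$.*

*(ii) For $n\ge1$, the coefficient of $s^{n-1}$ in $(1-s)^{-1-\gamma}$ is at most $2n^\gamma$.*

*(iii) For $0<|t|\le\pi$, we have $|\arg(1-e^{it})^\gamma|=\gamma(\pi-|t|)/2$.*

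**Proof.** Part (i) is the binomial series. The coefficient in (ii) is $\prod_{j=1}^{n-1}(1+\gamma/j)\le(1+\gamma)e^{\gamma\log n}$. Part (iii) follows from $1-e^{it}=2\sin(t/2)e^{i(t-\pi)/2}$. □

## 3. The Construction and Its Lower Bound

Let $X$ be the complex space $\ell^2$, with $(x|y):=\sum_j\bar x_jy_j$. We regard it as a real Hilbert space with $\langle x,y\rangle:=\operatorname{Re}(x|y)$, and identify $\mathcal H$ with $X\times\mathbb R$. Define
$$\mu:=ie^{-i\alpha}=\rho+i\cos\alpha,\qquad F(x,\xi):=(\mu x,\xi),\qquad f(z,y):=\langle F(z),y-z\rangle.\tag{2}$$
The map $F$ is a linear isometry and $\langle\mu x,x\rangle=\rho\|x\|^2$. Hence (B1) and (B2) hold.

Fix $r\in(q,1)$, $\eta\in(0,1]$ and $\varepsilon>0$ such that
$$N:=\Big\lfloor\Big(\frac{\eta\rho^2(r-q)^2}{10^4\,\varepsilon}\Big)^{2/r}\Big\rfloor\ge1,\tag{3}$$
and put
$$\kappa:=\frac1{r-q}>1,\qquad\theta:=\frac{10\varepsilon}\eta,\qquad\tau:=21\kappa\theta,\qquad\delta:=\frac{4\tau}{\rho^2}.$$
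Since $840\cdot8\sqrt2<10^4$, it follows from (3) that
$$\varepsilon\le\theta\le10^{-3},\qquad\delta\sqrt{2N^r}\le\frac1{8\kappa}.\tag{4}$$

The first lemma provides a long path inside a small ball. Its third part is proved by the classical argument of Helson and Szegő [19].

**Lemma 3.** *There is a basis $v_1,\dots,v_N$ of $\mathbb C^N$, consisting of unit vectors, such that:*

*(i) $\langle\mu v_j,v_l\rangle=0$ whenever $j<l$;*

*(ii) $\|v_{k+1}+\dots+v_l\|^2\le2N^r$ whenever $0\le k<l\le N$;*

*(iii) $\big\|\sum_{j>k}\lambda_jv_j\big\|\le\kappa\big\|\sum_{j=1}^N\lambda_jv_j\big\|$ for all $k$ and all $\lambda_j\in\mathbb C$.*

**Proof.** Write $\Psi(t):=(1-e^{it})^{1-r}=\sum_{h\ge0}\psi_he^{iht}$. The coefficients are real and $\psi_0=1$. Put $w:=\operatorname{Re}(e^{-i\alpha}\Psi)/\cos\alpha$. By Lemma 2(iii),
$$w\cos\alpha\ge|\Psi|\cos\Big(\alpha+\frac{(1-r)\pi}2\Big)=|\Psi|\sin\frac{(r-q)\pi}2\ge\frac{|\Psi|}\kappa.\tag{5}$$
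Thus $w>0$ almost everywhere. All integrals below are over $(-\pi,\pi)$ with respect to $dt/2\pi$. Take $v_j(t):=e^{-ijt}$ in $L^2(w)$. These vectors are linearly independent, so their span is isometric to $\mathbb C^N$. We have
$$(v_j|v_j)=1,\qquad(v_j|v_l)=\frac{e^{-i\alpha}\psi_{l-j}}{2\c\alpha}\ \text{ with }\ \c\alpha:=\cos\alpha\qquad(j<l).$$
Since $\bar\mu e^{-i\alpha}=-i$, part (i) follows.

With $n:=l-k$, the squared norm in (ii) equals $\sum_{h=0}^{n-1}(n-h)\psi_h$. This is the coefficient of $s^{n-1}$ in $(1-s)^{-1-r}$, so Lemma 2(ii) applies.

For (iii), let $v$ be the full sum and $v_+$ the sum over $j>k$. Since $\Psi$ has no negative frequencies, $\int\overline{v_+}(v-v_+)\Psi=0$. Hence (5) gives
$$\|v_+\|^2\cos\alpha=\operatorname{Re}\Big(e^{-i\alpha}\int\overline{v_+}\,v\,\Psi\Big)\le\kappa\cos\alpha\int|v_+||v|\,w\le\kappa\cos\alpha\,\|v_+\|\|v\|.\qquad\square$$

By the Gram–Schmidt process, we may assume that $v_1,\dots,v_k$ span the first $k$ coordinates for each $k$. Given a complex orthonormal system $e_1,\dots,e_N$ in $X$, put $u_j:=\sum_i(v_j)_ie_i$. The vectors $u_j$ also satisfy (i)–(iii). Define
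$$E_k:=\operatorname{span}_{\mathbb C}\{e_1,\dots,e_k\},\qquad V_k:=\operatorname{span}_{\mathbb R}\{u_1,\dots,u_k\},\qquad a_k:=\delta(u_1+\dots+u_k).$$
We drop the index when $k=N$. By (4) and Lemma 3,
$$\|a_k\|\le\frac1{8\kappa},\qquad\|a-a_k\|\le\frac1{8\kappa},\qquad a-a_k\perp\mu V_k,\tag{6}$$
where $\perp$ refers to the real inner product. For $\zeta\in[0,\theta]$, the constraint set will be
$$C:=D\times\{\zeta\}\subset B,\qquad D:=\{a+h:\ h\perp\mu V,\ \|h\|\le1/2\}.$$
Multiplication by $\mu$ is an isometry, so
$$\sup_{y\in C}\big(-f((x,\xi),y)\big)=g(x)+\xi(\xi-\zeta),\qquad g(x):=\langle\mu x,x-a\rangle+\tfrac12\operatorname{dist}(x,V).\tag{7}$$

Let $b_1,\dots,b_N$ be the real Gram–Schmidt orthonormalization of $\mu u_1,\dots,\mu u_N$, and put
$$c_j(x):=\langle b_j,x-a\rangle,\qquad s_k(x):=\Big(\sum_{j\le k}c_j(x)^2\Big)^{1/2}=\|P_{\mu V_k}(x-a)\|.$$
Thus $s_k$ measures the violation of the first $k$ linear equations defining $D$, and $s_0=0$.

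The next lemma is the main step. Suppose that a point barely uses the directions $e_{k+1},\dots,e_N$. Then either its gap is large, or the first $k+1$ equations already cut it off.

**Lemma 4.** *Let $0\le k<N$ and $\|(P_E-P_{E_k})x\|\le\theta$. If $s_{k+1}(x)\le\tau$, then $g(x)\ge5\theta$.*

**Proof.** Put $\ell:=\operatorname{dist}(x,V)$. Write $P_Vx=v+v'$, where $v\in V_k$ and $v'$ is a real combination of $u_{k+1},\dots,u_N$. The vector $(P_E-P_{E_k})P_Vx$ differs from $v'$ by an element of $E_k$, and its norm is at most $\ell+\theta$. By Lemma 3(iii), $\|v'\|\le\kappa(\ell+\theta)$. Therefore
$$\Delta:=\|x-v\|\le\kappa(2\ell+\theta).\tag{8}$$

Let $u:=a_{k+1}-v\in V_{k+1}$. Lemma 3(i) gives $\langle\mu u,u_{k+1}\rangle=\rho\delta$, so $\|u\|\ge\rho\delta$. By (6),
$$\rho\|u\|^2=\langle\mu u,a-v\rangle=\langle\mu u,a-x\rangle+\langle\mu u,x-v\rangle\le\|u\|(\tau+\Delta).$$
Consequently,
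$$\Delta\ge\rho^2\delta-\tau=3\tau.\tag{9}$$

Next, put $y:=x-a_{k+1}=(x-v)-u$. Using (6) again, we obtain
$$\langle\mu x,x-a\rangle=\langle\mu a_{k+1},x-a\rangle+\rho\|y\|^2-\langle\mu(x-v),a-a_{k+1}\rangle\ge-\frac{\tau+\Delta}{8\kappa}.$$
Together with (8) and (9), this yields
$$g(x)\ge\frac\Delta{4\kappa}-\frac\theta4-\frac{\tau+\Delta}{8\kappa}\ge\frac\tau{4\kappa}-\frac\theta4=5\theta.\qquad\square$$

We now construct a cutter that takes an appreciable step only where the gap is small. Its direction is
$$A(x):=\sum_{j=1}^N\Big(1-\frac{s_{j-1}(x)}\tau\Big)_+[c_j(x)]_\tau\,b_j.\tag{10}$$
If $s_{k+1}(x)\ge\tau$, then all terms with $j>k+1$ vanish.

The test for a small gap must ignore small components along unknown directions. To this end, define
$$\tilde x:=\sum_{j=1}^N\Big((e_j|x)-[(e_j|x)]_{\theta/\sqrt N}\Big)e_j,\tag{11}$$
$$G(x,y):=\rho\|x\|^2-\langle\mu y,a\rangle+\tfrac12\big(\|x-y\|^2+\operatorname{dist}(y,V)^2\big)^{1/2},$$
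$$\chi(x):=\min\big\{1,\ (4-G(x,\tilde x)/\theta)_+\big\}.$$

**Lemma 5.** *The following statements hold.*

*(i) The map $A$ is $(1+\sqrt2)$-Lipschitz and $\|A(x)\|\le\sqrt2\,\tau$. If $s_N(x)\ge\tau/2$, then $\|A(x)\|\ge\tau/4$.*

*(ii) If $g(x)\le2\theta$, then $\chi(x)=1$. If $g(x)\ge5\theta$ or $\|x\|\ge1/(4\rho)$, then $\chi(x)=0$. The function $\chi$ is $3/(2\theta)$-Lipschitz.*

**Proof.** (i) Let $J(x)$ be the largest $j\le N$ with $s_{j-1}(x)<\tau$. Only indices $j\le J(x)$ contribute to (10), and
$$\sum_{j\le J(x)}[c_j(x)]_\tau^2\le2\tau^2.$$
This bounds $\|A(x)\|$.

Write $\lambda_j:=(1-s_{j-1}/\tau)_+$, which is $1/\tau$-Lipschitz, and suppose that $J(x)\ge J(y)$. Then
$$A(x)-A(y)=\sum_{j\le J(x)}\big(\lambda_j(x)-\lambda_j(y)\big)[c_j(x)]_\tau b_j+\sum_{j\le J(x)}\lambda_j(y)\big([c_j(x)]_\tau-[c_j(y)]_\tau\big)b_j.$$
The two sums have norms at most $\sqrt2\|x-y\|$ and $\|x-y\|$, respectively.

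For the last claim, let $l$ be the first index with $s_l(x)\ge\tau/2$. Then $\lambda_j(x)\ge1/2$ for $j\le l$, and $\sum_{j\le l}[c_j(x)]_\tau^2\ge\tau^2/4$.

(ii) We have $G(x,P_Ex)=g(x)$ and $\|\tilde x-P_Ex\|\le\theta$. The function $G(x,\cdot)$ has Lipschitz constant at most $1/8+\sqrt2/2<1$. Hence $|G(x,\tilde x)-g(x)|\le\theta$, which gives the two implications involving $g$. Furthermore,
$$G(x,y)\ge\rho\|x\|^2-\frac{\|x\|}8\ge\frac1{32}\ge4\theta\qquad\text{if }\|x\|\ge\frac1{4\rho}\text{ and }\|y\|\le\|x\|.\tag{12}$$
This applies to $y=\tilde x$.

Both $x\mapsto\tilde x$ and $x\mapsto x-\tilde x$ are nonexpansive. On the ball of radius $1/(4\rho)$, the function $x\mapsto G(x,\tilde x)$ therefore has Lipschitz constant at most $1/2+1/8+\sqrt2/2<3/2$. Since $\chi$ vanishes outside the interior of this ball, its Lipschitz bound holds on all of $X$. □

The operator must also move the infeasible points at which $\chi$ vanishes, without revealing new directions. The real coordinate serves this purpose. For a small number $\omega>0$ and $z=(x,\xi)$, put
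$$R_1(z):=\big(\kappa^{-1}\chi(x)A(x),\,0\big),\qquad R_2(z):=\big(0,\,[\xi-\zeta]_\omega\big),$$
$$R_3(z):=\Big(\big(1-|\xi-\zeta|/\omega\big)_+[x-P_Dx]_\omega,\ 0\Big),$$
$$T:=Id-\frac\eta{50}(R_1+R_2+R_3).\tag{13}$$

**Lemma 6.** *The operator $T$ is a cutter with $\operatorname{Fix}T=C$. It satisfies the DC principle, and $Id-T$ is $\eta$-Lipschitz.*

**Proof.** For $y=(y',\zeta)\in C$, we claim that $\langle R_i(z),z-y\rangle\ge\|R_i(z)\|^2$ for $i=1,2,3$. The first component of $R_1(z)$ has the form $\sum_jt_jc_j(x)b_j$ with $t_j\in[0,1]$, and $c_j(x)=\langle b_j,x-y'\rangle$. This proves the claim for $i=1$. It is immediate for $i=2$, and it follows from the projection inequality for $i=3$. Hence
$$\langle z-Tz,z-y\rangle\ge\frac\eta{50}\sum_{i=1}^3\|R_i(z)\|^2\ge\|z-Tz\|^2.\tag{14}$$
Taking $z=y$ shows that $C\subset\operatorname{Fix}T$.

Suppose that $z^n=(x^n,\xi^n)\rightharpoonup z$ and $z^n-Tz^n\to0$. By (14), each $R_i(z^n)$ tends to $0$. This gives first $\xi^n\to\zeta$ and then $\operatorname{dist}(x^n,D)\to0$. As $C$ is weakly closed, $z\in C$. Constant sequences show that $\operatorname{Fix}T\subset C$. The DC principle and the cutter property follow.

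By Lemma 5, $R_1$ has Lipschitz constant at most $1+\sqrt2+63\sqrt2/2<47$. The constants for $R_2$ and $R_3$ are at most $1$ and $\sqrt2$. Their sum is less than $50$. □

We can now prove the main theorem.

**Theorem 1.** *Let $\rho\in(0,1)$, $r\in(q,1)$ and $\eta\in(0,1]$, and let $f$ and $N$ be given by (2) and (3). For every method there is a cutter $T$ such that:*

*(i) $(f,T)$ satisfies Assumption 1 with $m=1$, and $Id-T$ is $\eta$-Lipschitz;*

*(ii) with probability at least $9/10$, no point chosen in the first $N$ rounds is an $\varepsilon$-solution.*

**Proof.** Choose an integer $d>N$ and a number $\omega>0$ such that
$$\frac{QN^3}{16\rho^2\theta^2(d-N)}\le\frac1{20},\qquad\frac{2\omega\,QN\,2^{QN}}\theta\le\frac1{20}.\tag{15}$$
Draw $(e_1,\dots,e_N)$ uniformly among the orthonormal systems in $\mathbb C^d\subset X$. Independently, draw $\zeta$ uniformly from $[0,\theta]$. By Lemma 6, the operator (13) always satisfies (i).

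**Step 1: An auxiliary run.** For $0\le k<N$, define $\chi_k$ like $\chi$, but keep only the terms $j\le k$ in (11). Let $A_{k+1}$ be the sum of the first $k+1$ terms in (10). In the auxiliary run, a point $z=(x,\xi)$ chosen in round $k+1$ receives the answer
$$z-\frac\eta{50}\big(\kappa^{-1}\chi_k(x)A_{k+1}(x),\ \omega\operatorname{sgn}(\xi-\zeta)\big),\tag{16}$$
where $\operatorname{sgn}0:=1$.

This answer does not depend on $e_{k+2},\dots,e_N$. Indeed, $b_j$ is a fixed combination of $e_1,\dots,e_j$, and $\langle b_j,a\rangle$ is nonrandom. Likewise, for $y\in E_k$, the numbers $\langle\mu y,a\rangle$ and $\operatorname{dist}(y,V)$ are fixed functions of the coordinates of $y$ in $e_1,\dots,e_k$. By induction, the points chosen in round $k+1$ depend only on the seed, $\zeta$ and $e_1,\dots,e_k$.

**Step 2: A likely event.** Let $\Omega$ be the event that, for each $k<N$, every point $(x,\xi)$ of round $k+1$ of the auxiliary run satisfies:

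(a) either $\|x\|\ge1/(4\rho)$, or $|(e_j|x)|\le\theta/\sqrt N$ for all $j>k$;

(b) $|\xi-\zeta|\ge\omega$.

Condition on the seed, $\zeta$ and $e_1,\dots,e_k$. Each $e_j$ with $j>k$ is then uniform on the unit sphere of $\mathbb C^d\ominus E_k$. Hence $|(e_j|x)|^2$ has conditional mean at most $\|x\|^2/(d-k)$. Apply Markov's inequality to the at most $QN^2$ pairs of a point and an index. By (15), condition (a) fails with probability at most $1/20$.

Next, condition on the seed and on all the $e_j$. The auxiliary run depends on $\zeta$ only through $QN$ signs. All chosen values of $\xi$ therefore belong to a set of at most $QN2^{QN}$ numbers that does not depend on $\zeta$. By (15), condition (b) fails with probability at most $1/20$. Thus $\mathbb P(\Omega)\ge9/10$.

**Step 3: On $\Omega$, the auxiliary run is the true run.** Let $z=(x,\xi)$ be a point of round $k+1$. By (b), $R_3(z)=0$ and $[\xi-\zeta]_\omega=\omega\operatorname{sgn}(\xi-\zeta)$.

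If $\|x\|\ge1/(4\rho)$, then $\chi(x)=\chi_k(x)=0$ by (12). Otherwise, (a) gives $\chi(x)=\chi_k(x)$ and $\|(P_E-P_{E_k})x\|\le\theta$. If in addition $\chi(x)>0$, then $g(x)<5\theta$ by Lemma 5, and Lemma 4 yields
$$s_{k+1}(x)>\tau.\tag{17}$$
In this case $A(x)=A_{k+1}(x)$. Hence (16) equals $Tz$ in every case, and the two runs coincide by induction.

**Step 4: On $\Omega$, no chosen point is an $\varepsilon$-solution.** Suppose that a chosen point $z=(x,\xi)$ satisfies $f(z,y)\ge-\varepsilon$ for all $y\in C$. By (7) and (4),
$$g(x)\le\varepsilon+\zeta^2/4\le2\theta.$$
Thus $\chi(x)=1$, and (17) holds. Since $R_3(z)=0$, Lemma 5(i) gives
$$\|z-Tz\|\ge\frac\eta{50}\cdot\frac\tau{4\kappa}=\frac{21}{20}\,\varepsilon>\varepsilon.$$
By Fubini's theorem, some fixed choice of $e_1,\dots,e_N$ and $\zeta$ satisfies (ii). □

**Corollary 1.** *(i) For fixed $\rho\in(0,1)$ and $\eta\in(0,1]$, the lower bound in (1) holds for all sufficiently small $\varepsilon$, even for a single $(1+\eta)$-Lipschitz cutter. The constant then depends on $\rho$ and $\eta$.*

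*(ii) If $\rho\le1/2$, then $\mathcal N_\rho(10^{-5}\rho^4)>4^{1/\rho}$.*

**Proof.** (i) Put $L:=\log(1/\varepsilon)$ and $r:=q(1+1/L)$. For small $\varepsilon$, we have $r<1$, and $Y:=\eta\rho^2q^2/(10^4\varepsilon L^2)$ lies in $[1,e^L]$. Since $2/r\ge p(1-1/L)$, we obtain $N\ge\lfloor(Y/e)^p\rfloor$.

(ii) Here $q\le1/3$. Take $r:=2q$ and $\eta:=1$. The base in (3) is at least $40/\pi^2>4$, and the exponent is $1/q\ge1/\rho$. □

**Remark 1.** *Taking $T_2=\dots=T_m=Id$ extends Theorem 1 to every $m$. One iteration of the method of [3] is then one round. With the step sizes of [3], that method converges strongly on every instance constructed above. Nevertheless, whatever its step sizes, there is an instance on which none of its first $N$ iterates is an $\varepsilon$-solution. The same holds after any change of extrapolation rule, any use of inertia or memory, and any fixed number of simultaneous evaluations.*

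In [3], the diagonal subgradients need only be bounded on bounded sets. The next result shows that this allows no polynomial bound, even when the monotonicity and boundedness constants are fixed.

**Corollary 2.** *Let $0<\varepsilon\le10^{-8}$. There is a monotone map $M:\mathcal H\to B$ with the following property. For the $1$-strongly monotone bifunction $f_1(z,y):=\langle z+M(z),y-z\rangle$, every method needs more than $4^{\varepsilon^{-1/7}/7}$ rounds to choose an $\varepsilon$-solution with probability $1/2$, for some $2$-Lipschitz cutter satisfying (B3).*

**Proof.** Put $\rho:=(4\cdot10^5\varepsilon)^{1/7}\le1/2$ and $\varepsilon_0:=10^{-5}\rho^4$. Let $F$ and $f$ be as in (2), and let $B_0:=(2/\rho)B$. The linear map $S:=F-\rho Id$ is monotone and boundedly invertible, and $\|S\|\le1$. By Lemma 1, for each $z$ there is $M_0(z)\in B_0$ such that
$$\langle S^{-1}M_0(z)-z,\ v-M_0(z)\rangle\ge0\qquad(v\in B_0).$$
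For $z\in B_0$, we choose $M_0(z):=Sz$. Adding two such inequalities shows that $M_0$ is monotone. Thus $F_0:=\rho Id+M_0$ is monotone and agrees with $F$ on $B_0$. Let $f_0(z,y):=\langle F_0(z),y-z\rangle$.

Let $z\notin B_0$ and $y\in B$, and let $z'$ be the point of the segment $[y,z]$ with $\|z'\|=2/\rho$. By monotonicity,
$$\langle F_0(z),z'-y\rangle\ge\langle F(z'),z'-y\rangle\ge\rho\|z'\|^2-\|z'\|=2/\rho.$$
Hence $-f_0(z,y)\ge2/\rho$. For a cutter $T$ satisfying (B3), every $\varepsilon_0$-solution for $(f_0,T)$ therefore lies in $B_0$, and so it is an $\varepsilon_0$-solution for $(f,T)$.

Finally, put $\lambda:=\rho^2/2$, $M(z):=(\lambda/\rho)M_0(z/\lambda)$ and $T'z:=\lambda T(z/\lambda)$. Then
$$f_1(z,y)=\frac{\lambda^2}\rho f_0(z/\lambda,y/\lambda),\qquad\varepsilon=\frac{\lambda^2}\rho\,\varepsilon_0\le\lambda\varepsilon_0.$$
If $z$ is an $\varepsilon$-solution for $(f_1,T')$, then $z/\lambda$ is an $\varepsilon_0$-solution for $(f,T)$. Apply Theorem 1 with the parameters of Corollary 1(ii), and note that $1/\rho\ge\varepsilon^{-1/7}/7$. □

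## 4. An Algorithm with the Matching Exponent

The following outer approximation scheme shows that the exponent in the lower bound of (1) cannot be raised. Each of its iterations is one round with $Q=1$.

**Algorithm 1:** Outer approximation method

**Initialization:** Set $K_0:=B$ and $n:=0$.

**Step 1.** Find $x^n\in K_n$ such that $\langle F(x^n),y-x^n\rangle\ge0$ for all $y\in K_n$.

**Step 2.** Evaluate the cutters at $x^n$ and set
$$K_{n+1}:=\{y\in K_n:\ \langle x^n-T_ix^n,\ y-T_ix^n\rangle\le0\ \text{ for } i=1,\dots,m\}.$$
Increase $n$ by one and return to **Step 1**.

The cutter property gives $C\subset K_n$, so Step 1 is well defined by Lemma 1. By construction,
$$f(x^n,y)\ge0\quad(y\in C),\qquad\|x^{n+1}-x^n\|\ge\max_i\|x^n-T_ix^n\|.\tag{18}$$
It remains to bound the increments. We do this with a multiplier of the type introduced by Zames and Falb [20].

**Lemma 7.** *Under Assumption 1, for every integer $N\ge1$,*
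$$\sum_{k=0}^{N-1}\|x^{k+1}-x^k\|^2\le\frac{64\pi}\rho N^{1-q}.$$

**Proof.** Put $n:=N+1$. Let $x_k:=x^k$ and $w_k:=F(x^k)$ for $0\le k\le N$, and extend both sequences with period $n$. In the complexification of $\mathcal H$, equipped with its real inner product, write
$$x_k=\sum_t\hat x(t)e^{ikt},\qquad w_k=\sum_t\hat w(t)e^{ikt}.$$
The sums run over those $t\in(-\pi,\pi]$ with $e^{int}=1$.

Let $c_h$ be the coefficients of Lemma 2(i) for $\gamma=q$. By Parseval's identity,
$$\Sigma:=\sum_t\langle\hat w,(1-e^{it})^q\hat x\rangle=\frac1n\sum_{h\ge1}c_h\sum_{k=0}^N\langle w_k,x_k-x_{k+h}\rangle.$$
The inner terms with $k+h\le N$ are nonpositive, because $x^{k+h}\in K_k$. There are $\min\{h,n\}$ other terms, each at most $4$. Moreover, $\sum_hc_h\min\{h,n\}$ is the coefficient of $s^{n-1}$ in $(1-s)^{q-2}$. Lemma 2(ii) now gives
$$\Sigma\le8n^{-q}.\tag{19}$$

Put $\nu(t):=|1-e^{it}|$, so that $\nu^q=2^{q/2}(1-\cos t)^{q/2}$. Expand this by Lemma 2(i), and recall that every power of $\cos t$ is a convex combination of the functions $\cos ht$. It follows that $\nu^q$ is a summable nonnegative combination of the functions $|1-e^{iht}|^2$. Applying strong monotonicity and Lipschitz continuity to all pairs $x_k,x_{k+h}$, we obtain
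$$\sum_t\nu^q\langle\hat w,\hat x\rangle\ge\rho\sum_t\nu^q\|\hat x\|^2,\qquad\sum_t\nu^q\|\hat w\|^2\le\sum_t\nu^q\|\hat x\|^2.$$

Write $(1-e^{it})^q=\nu^qe^{i\varphi}$, where $|\varphi|=\alpha(1-|t|/\pi)$. The last two inequalities and $\rho=\sin\alpha$ give
$$0\le\sum_t\nu^q\big\|(e^{i\varphi}\cos\alpha-1)\hat x+\rho\hat w\big\|^2\le2\cos\alpha\Big(\rho\Sigma-\sum_t\nu^q(\cos\varphi-\cos\alpha)\|\hat x\|^2\Big).$$
By concavity of the cosine on $[0,\pi/2]$,
$$\cos\varphi-\cos\alpha\ge(1-\cos\alpha)\frac{|t|}\pi\ge\frac{\rho^2\nu}{2\pi}.$$
Also $\nu^q\ge\nu/2$. Hence, by (19),
$$\sum_{k=0}^N\|x_{k+1}-x_k\|^2=n\sum_t\nu^2\|\hat x\|^2\le\frac{32\pi}\rho n^{1-q}.$$
Since $n\le2N$, the lemma follows. □

**Theorem 2.** *Under Assumption 1, Algorithm 1 finds an $\varepsilon$-solution within $\lceil(15/(\sqrt\rho\,\varepsilon))^p\rceil$ rounds. Consequently, (1) holds, and*
$$\lim_{\varepsilon\to0}\frac{\log\mathcal N_\rho(\varepsilon)}{\log(1/\varepsilon)}=\frac\pi{\arcsin\rho}.$$

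**Proof.** Suppose that none of $x^0,\dots,x^{N-1}$ is an $\varepsilon$-solution. By (18) and Lemma 7, $N\varepsilon^2<225N^{1-q}/\rho$. This means that $N<(15/(\sqrt\rho\,\varepsilon))^p$. The remaining claims follow from Corollary 1(i). □

For comparison, we record that the difficulty disappears for optimization problems and for nonexpansive cutters. Both arguments are standard: the first is the usual one for outer approximations [13], and the second is Browder's regularization [21].

**Proposition 1.** *Suppose that Assumption 1 holds.*

*(i) If $F$ is a gradient, then Algorithm 1 finds an $\varepsilon$-solution within $\lceil8/(\rho\varepsilon^2)\rceil$ rounds.*

*(ii) If all cutters are nonexpansive, then $1+\lceil8m\rho^{-2}\varepsilon^{-2}\log(21/(\rho^2\varepsilon))\rceil$ rounds suffice.*

**Proof.** (i) Let $F=\nabla\phi$. Strong convexity and Step 1 give $\phi(x^{n+1})\ge\phi(x^n)+\frac\rho2\|x^{n+1}-x^n\|^2$. The oscillation of $\phi$ on $B$ is at most $4$, so (18) proves the claim.

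(ii) Put $\beta:=\rho\varepsilon^2/(4m)$ and $\bar T:=\frac1m\sum_iT_i$. The map $(Id+\beta F)^{-1}\bar T$ is a contraction with factor $1/(1+\beta\rho)$. Its fixed point $\bar x$ satisfies $\bar x-\bar T\bar x=-\beta F(\bar x)$. For $y\in C$ and $t:=\|y-\bar x\|$, the cutter property gives
$$\frac1m\sum_i\|\bar x-T_i\bar x\|^2\le\beta\langle F(\bar x),y-\bar x\rangle\le\beta(2t-\rho t^2)\le\frac\beta\rho.$$
Thus the residuals of $\bar x$ are at most $\varepsilon/2$. Also $\langle F(\bar x),y-\bar x\rangle\ge0$ and $t\le2/\rho$.

If $\|x-\bar x\|\le\rho\varepsilon/7$, then the residuals of $x$ are at most $\varepsilon$, and
$$f(x,y)\ge-\|x-\bar x\|\big(t+\|F(x)\|\big)\ge-\frac7\rho\|x-\bar x\|\ge-\varepsilon.$$
Since $\|\bar x\|\le3/\rho$, iterating the contraction from $0$ reaches such a point within the stated number of rounds. □

**Remark 2.** *The numerical example of [3] uses symmetric matrices and relaxed or exact metric projections. Its diagonal subgradient is a gradient and its cutters are nonexpansive. It therefore has both of the properties in Proposition 1, each of which excludes the behavior found in Theorem 1.*

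## 5. Conclusions

Strong convergence survives the replacement of nonexpansive operators by cutters [3], but polynomial complexity does not. Under Assumption 1, the optimal exponent for Problem 1 is $\pi/\arcsin\rho$. This remains true for randomized and parallel methods, and for cutters whose Lipschitz constant exceeds $1$ by any fixed amount.

The bounds in (1) differ by a power of $\log(1/\varepsilon)$, and we have not closed this gap. The lower bounds use a dimension that grows with the number of evaluations. They concern the gap $\sup_{y\in C}(-f(z,y))$ of Problem 1, and we make no claim about the weaker Minty gap $\sup_{y\in C}f(y,z)$. We also do not know whether the hard cutter can be chosen to be a subgradient projection.
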